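# Lowering the L^1 Error of a Kernel Estimator by Dependence: Limits for Stationary Mixing Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract**

The L^1 error of a kernel estimator has been proposed as a score for comparing samplers with a common target density. We ask how far dependence can push the mean of this error below its value for independent draws. We consider stationary samplers, bounded nonnegative kernels with exponential tails, deterministic bandwidths in a polynomial range, and the error on a set of finite volume. First, no β-mixing sampler gains anything to first order. No mixing rate or smoothness is assumed, so this covers every stationary irreducible aperiodic Markov sampler. Second, suppose the strong mixing coefficients are eventually at most $a(k)$, where $a(k)\downarrow0$ and $a(k)\log k$ is nondecreasing. Then the effective sample size is at most $n^{1+Ca(n)}$. Finally, for bounded targets and Lipschitz kernels, we construct a sampler with such coefficients and effective sample size at least $n^{1+ca(n)}$. Thus $1/\log k$ is the order of strong mixing at which a gain first becomes possible.

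KEY WORDS: β-mixing; Effective sample size; Negative dependence; Strong mixing.

## 1 INTRODUCTION

Yu (1995) proposed to monitor a Markov sampler through the L^1 error of a kernel estimator of its target, and to prefer samplers for which this error is small. For smooth targets on $R^d$ and bandwidths of order $n^{-1/(d+4)}$, her Theorem 2 bounds the mean error below by a multiple of $n^{-2/(d+4)}$. That bound comes from the bias alone. It leaves room for a negatively dependent sampler to do better with a narrower bandwidth, and her Section 3 suggests trying narrower bandwidths for such samplers. Her Theorem 5 evaluates the random part of the error too, under an $L^2$ spectral gap and continuity of the transition laws. In this paper we determine how much can be gained when only mixing is assumed.

Several results identify the asymptotic variance of a kernel estimator with its iid value. They rest on quantitative dependence conditions and on restrictions on the joint laws; see Rosenblatt (1970), Robinson (1983), Bradley (1983), and Longla, Peligrad, and Sang (2015). Sköld and Roberts (2003) study the inflation caused by Metropolis rejections, and Hall and Hart (1990) the effect of long memory. Upper bounds on integrated risks are given by Viennet (1997), Dedecker and Merlevède (2016), and Aeckerle-Willems, Klebanov, and Weissmann (2026). Randomized quasi-Monte Carlo can reduce the error (Ben Abdellah, L'Ecuyer, Owen, and Puchhammer 2021), but its designs are not stationary mixing sequences. We know of no earlier lower bound with the iid constant that is free of mixing rates, and of no strongly mixing sequence shown to beat that constant.

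There are two difficulties. Without a mixing rate, very weak negative correlations may accumulate over all time scales up to $n$. Moreover, a lower bound on the variance says nothing about the L^1 error, because the variance may come from rare events. It turns out that the accumulation is impossible under β-mixing, however slow, but possible under strong mixing of order $1/\log k$.

We borrow several ideas. Conditioning on randomly chosen coordinates to remove correlation is the pinning method of Montanari (2008) and Raghavendra and Tan (2012). Repeated halving of a block is classical for ρ-mixing sequences (Ibragimov 1975). Our example uses the argument of Helson and Szegő (1960), and a random version of rotor routing (Holroyd and Propp 2010).

Section 2 states the lower bounds. Section 3 applies them to the comparison of samplers when the bandwidth may be tuned. Section 4 gives the example, and Section 5 discusses what is left open. The proofs are in the appendix.

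## 2 LOWER BOUNDS ON THE L^1 ERROR OF A KERNEL ESTIMATOR

A *sampler* is a strictly stationary sequence $(X_i)$ in $R^d$ with marginal density $\pi$. It does not change with the sample size. Let $\beta(k)$ be the total variation distance between the joint law of $(X_i)_{i\le0}$ and $(X_i)_{i\ge k}$ and the product of their laws. Let

$$\alpha(k)=\sup\{|P(E\cap F)-P(E)P(F)|:\ E\in\sigma(X_i,i\le0),\ F\in\sigma(X_i,i\ge k)\}.$$

Then $\alpha(k)\le\beta(k)$. The sampler is *β-mixing* if $\beta(k)\to0$, and *strongly mixing* if $\alpha(k)\to0$.

Fix a Borel set $A$ of finite volume with $\pi(A)>0$, and put

$$\hat\pi_n(x)=\frac1{nb_n^d}\sum_{i=1}^nK\Big(\frac{x-X_i}{b_n}\Big),\qquad I_n=\int_A|\hat\pi_n(x)-\pi(x)|\,dx.$$

The first of the following assumptions is in force throughout.

**Assumption K** The kernel $K$ is a probability density with $K(u)\le Ce^{-|u|}$ for some $C$.

**Assumption B** The bandwidths are deterministic, and $n^\gamma\le nb_n^d\le n^{1-\gamma}$ for some $\gamma\in(0,1/2)$ and all large $n$.

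Let $R=\int K^2$ and let $Z$ be standard normal. For $v>0$ define

$$J_n(v)=\int_AE\Big|E\hat\pi_n(x)-\pi(x)+Z\sqrt{vR\pi(x)/(nb_n^d)}\Big|\,dx .$$

This depends on the sampler only through $\pi$, and it is at least a constant times $(v/(nb_n^d))^{1/2}$.

For independent draws, $EI_n\sim J_n(1)$ (cf. Devroye and Györfi 1985, Chapter 5). Indeed, the mean central limit theorem (Esseen 1958) replaces $\hat\pi_n(x)$ by a normal variable at cost $O(1/(nb_n^d))$, and $nb_n^d\,\mathrm{Var}\,\hat\pi_n\to R\pi$ in $L^1$. Thus $J_n(v)$ is the error formula for $n/v$ independent draws at the same bandwidth. We call $n/v$ the *effective sample size*.

**Theorem 1 (No Gain under β-Mixing)** Under Assumption B, for every density $\pi$ and every β-mixing sampler,

$$\liminf_{n\to\infty}EI_n/J_n(1)\ge1 .$$

Call a positive sequence $a(k)$, $k\ge2$, a *slow rate* if $a(k)\downarrow0$ and $a(k)\log k$ is nondecreasing. Examples are $t/\log k$ for $t>0$ and $(\log k)^{-t}$ for $0<t<1$.

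**Theorem 2 (Limited Gain under Strong Mixing)** Under Assumption B there is a constant $C$, depending only on $\gamma$, with the following property. If $a$ is a slow rate and $\alpha(k)\le a(k)$ for all large $k$, then for every density $\pi$,

$$\liminf_{n\to\infty}EI_n/J_n\big(n^{-Ca(n)}\big)\ge1 .$$

**Remarks:** (i) If $\alpha(k)=o(1/\log k)$, the conclusion of Theorem 1 holds. Take $a(k)=t/\log k$, use $J_n(v)\ge\sqrt v\,J_n(1)$ for $v\le1$, and let $t\to0$.

(ii) Theorem 2 applies to every strongly mixing sampler, with

$$a(k)=\max\Big\{\frac1{\log k},\ \sup_{j\ge2}\alpha(j)\min\Big(1,\frac{\log j}{\log k}\Big)\Big\}.$$

So the effective sample size never exceeds $n^{1+o(1)}$.

(iii) The joint laws of the $X_i$ may be singular. Rejections and deterministic moves are allowed.

## 3 USING THE BOUNDS TO COMPARE MARKOV SAMPLERS

We now allow each sampler its own bandwidths, without Assumption B.

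**Assumption S** The kernel is radial. The density $\pi$ is bounded and has bounded continuous second derivatives, and its Laplacian satisfies $\int_A|\Delta\pi|>0$.

With $\mu_2=\int u_1^2K(u)du$, let

$$e_*=\min_{B>0}\int_AE\big|\tfrac12B^2\mu_2\Delta\pi(x)+B^{-d/2}Z\sqrt{R\pi(x)}\big|\,dx .$$

Independent draws, with the best bandwidth of the form $Bn^{-1/(d+4)}$, have $EI_n\sim e_*n^{-2/(d+4)}$.

**Corollary 3** Let Assumption S hold, and let $b_n\to0$ be any deterministic sequence.

(a) If the sampler is β-mixing, or if $\alpha(k)=o(1/\log k)$, then

$$EI_n\ge(e_*-o(1))\,n^{-2/(d+4)}.$$

(b) If $\alpha(k)\le a(k)$ for a slow rate $a$ and all large $k$, then, with $C$ depending only on $d$,

$$EI_n\ge(e_*-o(1))\,\big(n^{1+Ca(n)}\big)^{-2/(d+4)}.$$

A stationary irreducible aperiodic Markov chain is β-mixing (Bradley 2005, Section 3), and so is any function of such a chain. Part (a) therefore covers Metropolis–Hastings and Gibbs samplers of this kind, and nonreversible samplers with auxiliary variables, whether or not they are geometrically ergodic. No negative dependence in such a sampler, and no narrowing of the bandwidth, brings the constant below $e_*$.

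Yu's diagnostic $\hat I_n$ replaces the inverse normalization constant $\theta$ of the target by an estimate $\hat\theta$. As she observed, $|\hat I_n-I_n|\le|\hat\theta/\theta-1|$. Our bounds thus hold for $E\hat I_n$ whenever $E|\hat\theta-\theta|=O(n^{-1/2})$.

## 4 EXAMPLE: A STRONGLY MIXING SAMPLER THAT BEATS INDEPENDENCE

The building block is a sequence of fair signs whose long sums are unusually small, although its past and future are nearly uncorrelated. The *maximal correlation* of a pair of random elements is the supremum of the correlations between square-integrable functions of the two.

**Lemma 4** There are absolute constants $C$ and $\omega_0>0$ with the following property. For $0<\omega\le\omega_0$ and $0<\delta\le1/100$ there is a stationary centered sequence $(\xi_i,\eta_i)$, with $\xi_i=\pm1$ and $(\eta_i)$ Gaussian, such that:

(a) $E(\sum_1^m\xi_i)^2\le Cm$ for all $m$.

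(b) For $m\ge\omega^{-2}$, we have $E(\sum_1^m\eta_i)^2\le(C\omega)^\delta m$ and $E(\sum_1^m(\xi_i-\eta_i))^2\le C\omega^{0.03}m$.

(c) The strong mixing coefficient of $(\xi_i)$ at lag $m$ is at most $C\omega^{-2}/m$.

(d) The law of $((\xi_i)_{i\le0},(\xi_i)_{i\ge1})$ is within total variation distance $\exp(-\omega^{-1/25})$ of a law with maximal correlation at most $7\delta+C\omega^{1/5}$.

**The sampler**

Fix $\gamma\in(0,1/2)$ and a slow rate $a$. To each binary word $z$ of length $j$, attach an independent sequence $(\xi_k^z,\eta_k^z)_{k\in\mathbb Z}$ from Lemma 4, with parameters

$$\omega_j=2^{-\gamma j/8},\qquad\delta_j=a(2^j)/100 .$$

For the finitely many $j$ at which these parameters are undefined or out of range, use iid signs.

We define numbers $U_i\in[0,1]$ one binary digit at a time, identifying signs with digits. Suppose the first $j$ digits of all the $U_i$ are known. List the times at which they form the word $z$ as $\dots<t_0\le0<t_1<\dots$, and let digit $j+1$ of $U_{t_k}$ be $\xi_k^z$.

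Given the first $j$ digits, a time shift only shifts each $\xi^z$ with $|z|=j$ by a known amount. By induction, $(U_i)$ is stationary. The digits of $U_1$ are iid and fair, so $U_1$ is uniform.

Choose $\Psi:[0,1]\to R^d$ carrying Lebesgue measure to $\pi$, such that the preimage of each dyadic cube of side at most 1 is an interval up to a null set. It is obtained by allotting intervals to the unit cubes and subdividing recursively. Set $X_i=\Psi(U_i)$.

**Theorem 5 (A Matching Gain)** Let $\pi$ be bounded and $K$ Lipschitz. The sampler above has $\alpha(k)\le a(k)$ for all large $k$. For all bandwidths satisfying Assumption B with the chosen $\gamma$,

$$\limsup_{n\to\infty}EI_n/J_n\big(n^{-ca(n)}\big)\le1,\qquad c=\gamma^2/2000 .$$

If also Assumption S holds and $\gamma=1/(2d+8)$, then suitable bandwidths give

$$EI_n\le(e_*+o(1))\big(n^{1+ca(n)}\big)^{-2/(d+4)}.$$

For Lipschitz kernels under Assumption S, the results combine as follows.

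| Condition on the sampler | Best attainable $EI_n/(e_*n^{-2/(d+4)})$ |
|---|---|
| $\beta(k)\to0$ | $1+o(1)$ |
| $\alpha(k)=o(1/\log k)$ | $1+o(1)$ |
| $\alpha(k)\le t/\log k$ eventually | $\exp(-\Theta(t))$ |
| $\alpha(k)\le(\log k)^{-t}$ eventually, $0<t<1$ | $\exp(-\Theta((\log n)^{1-t}))$ |

## 5 CONCLUDING REMARKS

Among β-mixing samplers, the mean L^1 error can penalize dependence at first order but cannot reward it. Among strongly mixing samplers it can do both. By Theorem 1, the gain in Section 4 cannot be reproduced by an irreducible aperiodic Markov sampler. The example uses the normalized target, so it is an existence result and not an MCMC algorithm.

We have not matched the constants $c$ and $C$. Our bounds concern the mean error of the equally weighted estimator. They do not address signed kernels, data-dependent bandwidths, or estimators that use the transition density.

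## APPENDIX: PROOFS

Write $b=b_n$, $p=b^d$ and $N=\lfloor n^{\gamma/4}\rfloor$. The letter $C$ denotes constants that may change from line to line. We use the following standard facts about σ-fields with strong mixing coefficient $\alpha$.

* Complex variables bounded by 1 have covariance at most $16\alpha$ in modulus.
* Hilbert space vectors of norm at most 1 satisfy $|E\langle\zeta,\zeta'\rangle-\langle E\zeta,E\zeta'\rangle|\le C\alpha$, with $C$ absolute (Dehling and Philipp 1982).
* When independent pairs of σ-fields are joined, $\alpha$ is subadditive, and the maximal correlation is the supremum of the individual ones (Bradley 2005, Section 5).

In proving Theorems 1 and 2 we set $K$ to zero outside the ball of radius $2\log n$, keeping the value of $R$. This changes $I_n$ and $J_n(v)$ by at most $1/n$ for large $n$, which is negligible.

Let $A_M$ be the set of $x\in A$ at which $\pi(x)\ge1/M$ and the Hardy–Littlewood maximal function of $\pi$ is at most $M$. These sets exhaust $A\cap\{\pi>0\}$ up to a null set. For $x\in A_M$ put

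$$Y_i(x)=K((x-X_i)/b)\big/\sqrt{R\pi(x)}.$$

Then $0\le Y_i\le C_M$, and

$$P(Y_i(x)\ne0)\le\bar p:=C_M\,p\log^dn,\qquad\int_{A_M}Y_i^2\le Mp,\qquad\int_{A_M}|EY_i^2-p|=o(p).\tag{1}$$

The last relation is the $L^1$ convergence of approximate identities. Note that $N^2\bar p\to0$.

Let $S_I=\sum_{i\in I}Y_i$ and $S_\ell=S_{[1,\ell]}$. Let $D_\ell=S_\ell-S_\ell'$, where $S_\ell'$ comes from an independent copy of the sampler.

**Lemma A.1** Let the sampler be strongly mixing, and let $1/n\le v=v_n\le1$. Suppose that for all $M$, all $\epsilon\in(0,1)$, and all sequences $L\to\infty$ and $\ell\in[n/\log n,n]$, the volume of

$$B=\Big\{x\in A_M:\ E\min\Big(\frac{D_\ell(x)^2}{v\ell p},L^2\Big)\le2(1-\epsilon)\Big\}\tag{2}$$

tends to zero. Then $EI_n\ge(1-o(1))J_n(v)$.

**Proof of Lemma A.1:** Where $\pi(x)>0$, write

$$\hat\pi_n(x)-\pi(x)=\sqrt{vR\pi(x)/(np)}\,(T_n+\mu_n),\qquad T_n=(S_n-ES_n)/\sqrt{vnp}.$$

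Put $\Delta_n(x)=(E|Z+\mu_n|-E|T_n+\mu_n|)_+$. Jensen's inequality gives $\Delta_n\le1$, and it also disposes of the points with $\pi(x)=0$. Since $\int_A\sqrt\pi<\infty$, it suffices to show that $\Delta_n\to0$ in measure on each $A_M$.

Choose integers $m\to\infty$ with $m\le\sqrt{\log n}$ and $m\alpha(N)\to0$. Take $\ell=\lfloor n/m\rfloor-N$ and $L=m^{1/4}$. Passing to a subsequence, we may assume that the expectation in (2) has lower limit at least 2 for almost every $x$. Fix such an $x$.

If $|\mu_n|\to\infty$, or if $\mu_n$ is bounded and $E|T_n|\to\infty$, then $\Delta_n\to0$. So we may assume that $\mu_n\to\mu$ and that $T_n$ converges in law to some $T$.

Divide $[1,n]$ into $m$ blocks of length $\ell$ separated by gaps of length $N$. By (1), all terms outside the blocks vanish with probability tending to 1. The characteristic function of the sum over the blocks factorizes with error at most $16m\alpha(N)$. Hence $T$ is a limit of sums of $m$ iid variables, and it is infinitely divisible.

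Let $W=D_\ell(x)/\sqrt{vnp}$. By the convergence criterion for triangular arrays (Feller 1971, Chapter XVII), $mP(|W|>t)$ is bounded for each $t>0$. The same criterion says that the Gaussian component of the symmetrization of $T$ has variance $\lim_{t\to0}\limsup_nmE[W^2;|W|\le t]$. Now

$$mE[W^2;|W|\le t]\ge E\min(mW^2,L^2)-L^2P(|W|>t)\ge2-o(1).$$

Thus $T$ has the law of $Z$ plus an independent variable.

Let $u(y)=|y|-\kappa y$, where $\kappa=E\,\mathrm{sign}(Z+\mu)$. Then $u\ge0$, and the convex function $r\mapsto Eu(Z+r)$ is minimized at $\mu$. Since $ET_n=0$, Fatou's lemma gives

$$\liminf E|T_n+\mu_n|\ge Eu(T+\mu)+\kappa\mu\ge Eu(Z+\mu)+\kappa\mu=E|Z+\mu|.\qquad\square$$

**Proof of Theorem 1:** We verify the hypothesis of Lemma A.1 with $v=1$.

Independently of the sampler and of each other, draw $x_1,\dots,x_N$ uniformly from $A_M$ and $J$ uniformly from $\{0,\dots,N-1\}$. Let $F_j$ consist of $x_1,\dots,x_j$ and the values $Y_i(x_k)$ for $1\le i\le n$, $k\le j$. Put $F=(J,F_J)$ and $x=x_{J+1}$. The point $x$ is uniform and independent of $F$ and the sampler. For an interval $I\subset[1,n]$ define

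$$\phi_I(\theta)=E[e^{i\theta S_I(x)}\mid F,x].$$

*Step 1: given $F$, most times separate past from future.* Say that $t$ *splits* if the conditional law of $(Y_i(x))_{i\le n}$ given $(F,x)$ is within total variation distance $2N^{-1/4}$ of a law under which the coordinates up to $t$ are independent of the later ones. We claim that

$$\max_tP(t\text{ does not split})\to0.\tag{3}$$

Let $P_j$ be the law of $F_j$. Let $Q_j$ be its law when $(X_i)_{i>t}$ is replaced by an independent copy. Under either law, the entries with $t<i\le t+N$ all vanish except with probability $N^2\bar p$. So the total variation distance between $P_j$ and $Q_j$ is at most

$$\epsilon_n=\beta(N)+2N^2\bar p\to0.$$

If $f_j$ is the $P_j$-density of the absolutely continuous part of $Q_j$, it follows that $P_j(f_j<1/4)\le2\epsilon_n$.

Let $1-h_j$ be the Hellinger affinity of the two conditional laws of $(Y_i(x_{j+1}))_i$ given $(F_j,x_{j+1})$. Then

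$$\int\sqrt{dP_j\,dQ_j}-\int\sqrt{dP_{j+1}\,dQ_{j+1}}=E[\sqrt{f_j}\,h_j].$$

Summing over $j$ gives $E[\sqrt{f_J}\,h_J]\le1/N$. Therefore

$$P(h_J>N^{-1/2}\text{ or }f_J<1/4)\le2\epsilon_n+2N^{-1/2}.$$

The total variation distance between the two conditional laws is at most $\sqrt{2h_J}$. The second of them is a product law, since for given locations $F_j$ consists of a function of the past and a function of the independent future. This proves (3).

If adjacent intervals $I,I'$ meet at a splitting time, then

$$|\phi_{I\cup I'}-\phi_I\phi_{I'}|\le12N^{-1/4}.\tag{4}$$

*Step 2: short intervals.* For a sequence of lengths $\ell$, let $\mathcal H(\ell)$ be the following statement: for every $\epsilon>0$ and every sequence $\theta>0$ with $\theta^2\max(1,\ell p)\to0$,

$$\max_{|I|=\ell}P\big(1-|\phi_I(\theta)|^2<(1-\epsilon)\theta^2\ell p\big)\to0.$$

Put $m=\lfloor n^{\gamma/64}\rfloor$. We first prove $\mathcal H(\ell)$ when $\ell p\le1/m$.

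Choose integers $s\to\infty$ with $\theta s\to0$. For $i\in I$, let $E_i$ be the event that $|X_j-X_i|\le4b\log n$ for some $j\in I$ with $|j-i|\ge s$. Treating past and future separately gives

$$P(E_i)\le2\beta(s)+2\sup\{\pi(G):\mathrm{vol}(G)\le C\ell p\log^dn\}\to0.$$

Outside $E_i$, the condition $Y_i(x)\ne0$ implies $S_I(x)\le C_Ms$. Hence

$$V:=\sum_{i\in I}Y_i(x)^21_{E_i^c}\le S_I(x)^2\,1\{S_I(x)\le C_Ms\}.$$

Write $1-|\phi_I|^2$ as the mean of $1-\cos\theta(S-S')$ over two conditionally independent copies of $S_I(x)$. Keeping only the outcomes where one copy vanishes,

$$1-|\phi_I(\theta)|^2\ge(1-o(1))\,\theta^2\,P(S_I(x)=0\mid F,x)\,E[V\mid F,x].$$

The conditional probability tends to 1 in probability, by (1). It remains to show that $E[V\mid F,x]/(\ell p)\to1$ in mean, uniformly in $I$.

By (1), $E[Y_i(x)^21_{E_i}]=o(p)$. Except with probability $2N^2\bar p$, setting to zero the entries of $F$ at times less than $N$ away from $i$ leaves $F$ unchanged. The β-coefficient between $X_i$ and $(X_j)_{|j-i|\ge N}$ is at most $3\beta(N)$. Thus the conditional law of $X_i$ given $F$ is, on average, within $3\beta(N)+4N^2\bar p$ of $\pi$ in total variation. The last two relations in (1) now give

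$$E\big|E[Y_i(x)^2\mid F,x]-p\big|=o(p)$$

uniformly in $i$. Summing over $I$ completes the step.

*Step 3: longer intervals.* Suppose that $\ell p>1/m$ and that $\mathcal H(\ell')$ holds for $\ell'=\lfloor\ell/m\rfloor$. We prove $\mathcal H(\ell)$.

For every positive integer $r$, the inequality $1-\cos ry\le r^2(1-\cos y)$ gives

$$1-|\phi_I(\theta)|^2\ge r^{-2}\big(1-|\phi_I(r\theta)|^2\big).$$

We may therefore assume $\theta^2\max(1,\ell p)\ge1/\log n$, so that $\theta^2\ell p\ge1/(m\log n)$.

Divide $I$ into $m$ blocks of length $\ell'$ and a remainder. By (3), $\mathcal H(\ell')$ and Markov's inequality, with probability tending to 1 at least $(1-\epsilon)m$ blocks have splitting times at both ends and satisfy $|\phi|^2\le1-(1-\epsilon)\theta^2\ell'p$. Applying (4) at their ends gives, for large $n$,

$$|\phi_I(\theta)|^2\le\big(1-(1-\epsilon)\theta^2\ell'p\big)^{(1-\epsilon)m}+O(m^{-3})\le1-(1-3\epsilon)\theta^2\ell p.$$

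This proves $\mathcal H(\ell)$. A bounded number of such steps reaches any $\ell\le n$; along subsequences we may take their number to be constant.

Finally, take $\ell$ and $L$ as in Lemma A.1, $I=[1,\ell]$, and $\theta=2/(L\sqrt{\ell p})$. For fixed $x$, Jensen's inequality gives

$$E[1-|\phi_I(\theta)|^2\mid x]\le E(1-\cos\theta D_\ell(x))\le\tfrac12\theta^2E\min(D_\ell(x)^2,L^2\ell p).$$

By $\mathcal H(\ell)$, the volume of the set (2) tends to zero. $\square$

The proof of Theorem 2 needs two more lemmas. The first says that independent vectors become nearly orthogonal once a few directions are discarded.

**Lemma A.2** Let $\zeta,\zeta'$ be iid vectors in a Euclidean space, and let $q\ge1$ be an integer. There is an orthogonal projection $P$ of corank at most $q$ such that

$$Ee^{-\|\zeta+\zeta'\|^2}\le\big(Ee^{-\|P\zeta\|^2}\big)^2+3/\sqrt q .$$

**Proof of Lemma A.2:** Let $V_j$ be the span of $j$ further independent copies. The numbers $E\exp(-\mathrm{dist}(\zeta,V_j)^2)$ are nondecreasing and lie in $[0,1]$. For some $j<q$, the increment from $j$ to $j+1$ is therefore at most $1/q$.

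Let $P$ project onto $V_j^\perp$. Let $s$ be the component of $P\zeta$ in the direction of $P\zeta'$, with $s=0$ if $P\zeta'=0$. Put $t^2=\|P\zeta\|^2-s^2$ and $\Delta=e^{-t^2}(1-e^{-s^2})$. Regarding $\zeta'$ as copy $j+1$ shows that $E\Delta\le1/q$. Since $e^{-y^2}$ is 1-Lipschitz,

$$e^{-\|\zeta+\zeta'\|^2}\le e^{-t^2}\big(e^{-\|P\zeta'\|^2}+\min(1,|s|)\big)\le e^{-\|P\zeta\|^2-\|P\zeta'\|^2}+\Delta+\sqrt{2\Delta}.$$

Take expectations and fix a suitable realization of $V_j$. $\square$

Now assume the hypotheses of Theorem 2, and write

$$a=a(n),\qquad s=\exp(a^{3/4}\log n).$$

Then $s=n^{o(1)}$. Since $a\log n$ is bounded below, $s$ eventually exceeds every power of $\log n$.

**Lemma A.3** Partition $R^d$ into cubes of side $b$, and suppose $\ell p\log n\le1$. The expected fraction of $X_1,\dots,X_\ell$ lying in cubes that contain more than $s$ of these points tends to zero.

**Proof of Lemma A.3:** The cubes of probability above $p\log n$ have total volume at most $1/\log n$, and hence total probability $o(1)$. Let $z$ range over the other cubes.

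Let $\nu_z,\nu_z'$ be the counts in two consecutive blocks of length $2^j$, and put

$$h_j=2^{-j}E\sum_z\nu_z\log\nu_z .$$

Then $h_0=0$. Because $\log(1+y)\le\sqrt y$,

$$h_{j+1}-h_j\le E\langle\zeta,\zeta'\rangle,\qquad\zeta=(\sqrt{2^{-j}\nu_z})_z,\quad\zeta'=(\sqrt{2^{-j}\nu'_z})_z .$$

These vectors have norm at most 1, and

$$\|E\zeta\|^2\le2^{-j}\sum_z(E\nu_z)^2\le2^jp\log n.$$

Deleting the last $2^{\lfloor j/2\rfloor}$ points of the first block decreases $\zeta$ coordinatewise, and moves it by at most $2^{-j/4}$ in norm. The Hilbert space covariance inequality gives

$$h_{j+1}-h_j\le C\alpha(2^{\lfloor j/2\rfloor})+2^{-j/4}+2^jp\log n .$$

For $2\le2^i\le n$ we have $a(2^i)\le a\log_2n/i$. Use this together with $\alpha\le1$, and sum up to the $j$ with $\ell\le2^j<2\ell$:

$$h_j\le O(1)+Ca\log n\,\log(e/a)=o(\log s).$$

The remaining cubes contribute at most $2h_j/\log s$ to the expected fraction. $\square$

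**Proof of Theorem 2:** Put $v=n^{-C_0a}$, with $C_0=C_0(\gamma)$ chosen below. Suppose that the hypothesis of Lemma A.1 fails. Along a subsequence, the set $B$ in (2) then has volume bounded below. Decreasing $L$ enlarges $B$, so we may assume $L\le\log n$. Let $\mu$ be the uniform probability on $B$.

For $\tau=\sum_{j\le r}t_j\delta_{x_j}$ with $x_j\in A_M$, put $\phi_l(\tau)=E\exp(i\sum_jt_jS_l(x_j))$. Split a block into two halves and shift the second by $N$. This affects at most $2N+1$ observations. By (1),

$$|\phi_l(\tau)|^2\le|\phi_{\lfloor l/2\rfloor}(\tau)|^4+32\alpha(N)+rn^{-\gamma/2}.\tag{5}$$

For large $n$ we have $\alpha(N)\le5a/\gamma$. So the error in (5) is at most $Ca$, with $C=C(\gamma)$, whenever $r=n^{o(1)}$.

The plan is to carry the deficit in (2) down to blocks so short that positivity of $K$ rules it out.

*Step 1: from one location to many.* Let

$$\theta^2=1/(L^2v\ell p),\qquad H(y)=1-e^{-\theta^2y^2},\qquad\delta=\sqrt a.$$

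For $G\subset B$ and $k>0$, call $(l,k,G)$ *deficient* if

$$E\exp\Big(-\delta k\int_GH(D_l)\,d\mu\Big)\ge e^{-\delta}.$$

By (2) and Jensen's inequality, $(\ell,k_0,B)$ is deficient for $k_0=L^2/(2-2\epsilon)$. Note that $k_0\to\infty$.

Suppose $(l,k,G)$ is deficient and $k_0\le k\le s^2$. We claim that $(\lfloor l/2\rfloor,k',G')$ is deficient for some $G'\subset G$, with

$$\mu(G\setminus G')\le4k^{-1/2},\qquad k'=\frac{2k}{1+C(\delta+k^{-1/2})}.\tag{6}$$

Let $D,D'$ be independent copies of $D_{\lfloor l/2\rfloor}$. Take the locations of $\tau$ from a Poisson process with intensity $\delta k\mu$ on a set $G'\subset G$, and give them independent $N(0,2\theta^2)$ weights. Averaging (5) gives

$$e^{-\delta}-C\delta^2\le E_\tau|\phi_{\lfloor l/2\rfloor}(\tau)|^4=E\exp\Big(-\delta k\int_{G'}H(D+D')\,d\mu\Big).\tag{7}$$

Put $\Lambda=\delta k\int_GH(D)d\mu$. Using (7) with $G'=G$, and $|\phi|^4\le|\phi|^2$, we get $Ee^{-\Lambda}\ge1-2\delta$. Hence $E(\Lambda\wedge1)\le4\delta$.

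The function $h(x)=E[H(D(x));\Lambda\le1]$ therefore satisfies $\int_Gh\,d\mu\le4/k$. Choose

$$G'=\{x\in G:h(x)\le k^{-1/2}\}.$$

This gives the first part of (6). Put $\lambda=\delta k\int_{G'}H(D)d\mu\le\Lambda$, and define $\Lambda',\lambda'$ from $D'$ in the same way.

We have $H(y)=E(1-\cos\sqrt2\theta Zy)$ and $1-\cos\sqrt2\theta Zy\le C(1+Z^2)H(y)$. The addition formula for the cosine and the Cauchy–Schwarz inequality yield

$$\delta k\int_{G'}H(D\pm D')\,d\mu=\lambda+\lambda'-Q_1\pm Q_2,$$

where

$$0\le Q_1\le C\delta k\int_{G'}H(D)H(D')\,d\mu\le C\min(\lambda,\lambda'),\qquad|Q_2|\le2\sqrt{\lambda\lambda'}.$$

Since $D'$ is symmetric, the right side of (7) equals $(Ee^{-\lambda})^2+E\Xi$, where

$$\Xi=e^{-\lambda-\lambda'}(e^{Q_1}\cosh Q_2-1)\le1 .$$

If $\lambda'\le1$, then

$$\Xi\le(Q_1+Q_2^2)e^{Q_1+|Q_2|-\lambda}\le CQ_1+C(\lambda\wedge1)(\lambda'\wedge1).$$

The resulting bound holds by symmetry if $\lambda\le1$, and trivially if both exceed 1. Moreover, $Q_1\le C(\Lambda\wedge1)(\Lambda'\wedge1)$ unless both $\Lambda$ and $\Lambda'$ are at most 1. By independence,

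$$E\Xi\le C\delta^2+C\delta k\int_{G'}h^2d\mu\le C\delta(\delta+k^{-1/2}).$$

Thus $(Ee^{-\lambda})^2\ge\exp\{-\delta(1+C(\delta+k^{-1/2}))\}$. Jensen's inequality with exponent $k'/k$ proves the claim.

Iterate (6) until $k$ first exceeds $s^2$. Each step multiplies $k$ by at least $3/2$. So there are $O(\log s)$ steps, and the terms $k^{-1/2}$ sum to $o(1)$. Also $\delta\log s=o(a\log n)$. We obtain a deficient triple $(\ell_1,k,G)$ with $\ell_1=n^{1-o(1)}$, $s^2\le k\le2s^2$, $\mu(G)\to1$, and

$$2k\theta^2\ell_1p\ge(1-o(1))\frac{n^{-a}}{(1-\epsilon)v}.\tag{8}$$

Let $\Pi$ be a Poisson process with intensity $k\mu$ on $G$, and write $\|f\|^2=\sum_{x\in\Pi}f(x)^2$. Jensen's inequality with exponent $1/\delta$ gives

$$Ee^{-\theta^2\|D_{\ell_1}\|^2}=E\exp\Big(-k\int_GH(D_{\ell_1})\,d\mu\Big)\ge e^{-1}.\tag{9}$$

*Step 2: short blocks.* Halve $\ell_1$ repeatedly, rounding down, until the length $\ell_2$ first satisfies $\ell_2p\le(\log n)^{-d-6}$. Then $\ell_2\to\infty$. We show that

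$$\|D_{\ell_2}\|^2\ge(1-o_P(1))\,2k\ell_2p.\tag{10}$$

Call $i\le\ell_2$ *light* if the cube of $X_i$ contains at most $s$ points of the block. Let $V(x)=\sum_{i\text{ light}}Y_i(x)^2$. Then $V\le S_{\ell_2}^2$ and $V\le C_Ms\log^dn$.

By (1), $p^{-1}\int_GY_i^2d\mu$ is a uniformly bounded function of $X_i$, with mean tending to 1. By strong mixing, its average over the block has variance tending to zero. By Lemma A.3, the points that are not light can be dropped. Hence

$$\int_GV\,d\mu=(1+o_P(1))\ell_2p.$$

Given the sampler, the variance of $\sum_\Pi V$ is at most $C_Ms\log^dn$ times its mean. Since $k\ell_2p/(s\log^dn)\to\infty$, it follows that $\sum_\Pi V=(1+o_P(1))k\ell_2p$.

The terms with $S'_{\ell_2}(x)\ne0$ have expected sum $O(k\ell_2p\cdot\ell_2\bar p)=o(k\ell_2p)$. The same statements hold with the two copies exchanged. Now (10) follows from

$$D_{\ell_2}^2\ge S_{\ell_2}^2\,1\{S'_{\ell_2}=0\}+(S'_{\ell_2})^2\,1\{S_{\ell_2}=0\}.$$

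*Step 3: descent.* By (9) and (10), we can fix realizations of $\Pi$ with at most $2k$ points, such that (10) holds conditionally and

$$Ee^{-\theta^2\|D_{\ell_1}\|^2}\ge u_n,\qquad u_n\to e^{-1}.$$

From now on we work in the Euclidean space $R^\Pi$.

Suppose that $Ee^{-t\|PD_l\|^2}\ge u_n$ for some $t>0$ and some orthogonal projection $P$. Average (5) over a Gaussian $\tau$ with covariance $2tP$. Then apply Lemma A.2 within the range of $P$, with $q=\lceil\log^4n\rceil$. This gives a projection $P'$, whose corank is larger by at most $q$, such that

$$\big(Ee^{-t\|P'D_{\lfloor l/2\rfloor}\|^2}\big)^2\ge u_n-Ca .$$

By Jensen's inequality,

$$Ee^{-t'\|P'D_{\lfloor l/2\rfloor}\|^2}\ge u_n,\qquad t'=2t/(1+C'a),$$

where $C'$ depends only on $\gamma$.

After at most $\log_2n$ steps we reach the length $\ell_2$. Take $C_0=1+C'/\log2$. By (8), we then have $t$ and a projection $P$ of corank $O(\log^5n)$ such that

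$$Ee^{-t\|PD_{\ell_2}\|^2}\ge u_n,\qquad2kt\ell_2p\ge\frac{1-o(1)}{1-\epsilon}.\tag{11}$$

Let $(e_x)$ be the standard basis of $R^\Pi$. By the Cauchy–Schwarz inequality,

$$\|(\mathrm{Id}-P)D_{\ell_2}\|^2\le\|D_{\ell_2}\|^2\sum_{x\in\Pi}\|(\mathrm{Id}-P)e_x\|^2\,1\{D_{\ell_2}(x)\ne0\}.$$

The last sum has mean $O(\ell_2\bar p\log^5n)=o(1)$. So (10) also holds for $PD_{\ell_2}$. The expectation in (11) is therefore at most $e^{-1/(1-\epsilon)}+o(1)$, which contradicts $u_n\to e^{-1}$. $\square$

**Proof of Corollary 3:** Take $\gamma=1/(2d+8)$. Put $v=1$ in case (a) and $v=n^{-Ca(n)}$ in case (b). Taylor's formula gives

$$E\hat\pi_n-\pi=\tfrac12b^2\mu_2\Delta\pi+o(b^2)\quad\text{in }L^1(A).$$

Substituting $b=B(v/n)^{1/(d+4)}$ shows that

$$J_n(v)\ge(e_*-o(1))(v/n)^{2/(d+4)},\tag{12}$$

with asymptotic equality for the minimizing $B$. Theorems 1 and 2 thus settle the bandwidths in Assumption B. We treat the others along subsequences.

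If $np>n^{1-\gamma}$, the bias gives $EI_n\ge cb^2\gg n^{-2/(d+4)}$.

Next, choose $r$ with $\int_{|u|>r}K\le\pi(A)/4$. If $np$ is below a small constant $c_0$, the balls of radius $rb$ about the observations have total $\pi$-measure at most $\pi(A)/4$. Then $I_n\ge\pi(A)/2$.

Finally, suppose $c_0\le np<n^\gamma$. Let $n'$ be the least multiple of $n$ with $n'p\ge(n')^\gamma$. Then $n'p\le2(n')^\gamma$, and $n'\le n^2$ for large $n$. At the fixed bandwidth $b$, stationarity and the triangle inequality give $EI_n\ge EI_{n'}$. The theorems apply at sample size $n'$ and give $EI_{n'}\ge n^{-\gamma-o(1)}\gg n^{-2/(d+4)}$. $\square$

**Proof of Lemma 4:** *The Gaussian sequence.* Let $(\eta_i)$ have spectral density $w=|h|^2$ with respect to normalized arc length on the unit circle, where

$$h=\psi^\delta,\qquad\psi(z)=\frac{1-(1-\omega^2)z}{1-(1-\omega)z}.$$

For $z=e^{it}$, with $t$ the principal argument,

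$$\omega/2\le|\psi|\le2,\qquad|\psi-1|\le C\omega/|t|,\qquad|\psi|^2\le C\omega^2+C\min(1,t^2/\omega^2).$$

It follows that

$$(\omega/2)^{2\delta}\le w\le2,\qquad\int\big(|w-1|+|w^{-1}-1|\big)\le C\omega^{0.9}.\tag{13}$$

The Fejér kernel $F_m$ is a probability density bounded by $C/(mt^2)$. By concavity, for $m\ge\omega^{-2}$,

$$m^{-1}E\Big(\sum_1^m\eta_i\Big)^2=\int F_mw\le\Big(\int F_m|\psi|^2\Big)^\delta\le(C\omega)^\delta.$$

For Gaussian families, maximal correlation equals maximal linear correlation (Kolmogorov and Rozanov 1960). At lag $m$ it is therefore the supremum of $|\int fgz^mw|$ over polynomials $f,g$ of unit norm in $L^2(w)$. If $T$ is a trigonometric polynomial of degree less than $m$, then $\int fgz^mh^2T=0$. So this supremum is at most $\|\bar h/h-T\|_\infty$.

Both factors of $\psi$ have positive real part, so $T=1$ gives the bound $7\delta$ at lag 1. The function $\bar h/h$ has Lipschitz constant at most $C\omega^{-2}$, so Jackson's theorem gives the bound $C\omega^{-2}/m$ at lag $m$.

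*The signs.* Between consecutive integers, place boundaries independently with probability $\omega^{1/20}$. They divide $\mathbb Z$ into blocks. Let $q_l$ be the increasing quantile map from $N(0,1)$ to the sum of $l$ fair signs. Tusnády's inequalities (Bretagnolle and Massart 1989) state that

$$|q_l(y)|\le2+\sqrt l\,|y|,\qquad|q_l(y)-\sqrt l\,y|\le2+y^2/4 .$$

For a block $I$ of length $l$, put $G_I=l^{-1/2}\sum_I\eta_i$. Give the signs in $I$ the sum $q_l(G_I)$, and arrange them uniformly at random using iid marks attached to the sites. The resulting sequence is stationary and symmetric.

*Parts (a) and (b).* Condition on the boundaries. The errors $\sum_I(\xi_i-\eta_i)$ are odd functions of the $G_I$, with bounded second moments. By (13), the correlation matrix of the $G_I$ has operator norm at most $C\omega^{-2\delta}$. By Schur's product inequality, so do all its entrywise powers.

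Expansion in Hermite polynomials now bounds the variance of a sum of $r$ errors by $C\omega^{-2\delta}r$. The expected number of complete blocks in $[1,m]$ is at most $m\omega^{1/20}$.

There are at most two incomplete blocks. Consider a piece of length $r$ in a block of length $l$. Given $G_I$, its sign sum has mean $rq_l(G_I)/l$ and variance at most $r$. Its second moment is thus at most $Cr$, as is that of the Gaussian sum. Altogether,

$$E\Big(\sum_1^m(\xi_i-\eta_i)\Big)^2\le C\omega^{0.03}m+C\min(m,\omega^{-1/20}).$$

This completes (a) and (b).

*Part (c).* Force boundaries near $m/3$ and $2m/3$. Except with probability $C\exp(-m\omega^{1/20}/4)$, this changes neither $(\xi_i)_{i\le0}$ nor $(\xi_i)_{i\ge m}$. The modified families depend on independent auxiliary variables and on Gaussian variables about $m/3$ apart. The bound above for the Gaussian sequence gives (c).

*Part (d).* Let $I$ be the union of the blocks containing 0 and 1. Let $\nu$ be the joint law of all the variables. Let $\nu'$ be their law when $\eta_I$ is replaced by independent standard normals.

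Under $\nu'$ the signs in $I$ are iid and fair, independently of the boundaries and of the other signs. The left end of $I$ depends only on the boundaries to the left of 0, and its right end only on those to the right of 1. So under $\nu'$ the past and future signs can be realized as functions of $(\eta_i)_{i\le0}$ and $(\eta_i)_{i\ge1}$ respectively, with independent auxiliary variables. Their maximal correlation is at most $7\delta$.

Except with probability $2\exp(-\omega^{-1/20}/3)$, we have $|I|\le\omega^{-0.1}$. Fix such boundaries. Under $\nu$, the conditional law of $\eta_I$ given the other $\eta_i$ is $N(\chi,\Gamma)$, where $\Gamma^{-1}$ is the Toeplitz matrix of $1/w$ on $I$. By (13), both $\Gamma^{-1}$ and $\mathrm{Cov}(\eta_I)$ are within $C\omega^{0.8}$ of the identity in operator norm. Hence

$$E|\chi|^2=\mathrm{tr}(\mathrm{Cov}(\eta_I)-\Gamma)\le C\omega^{0.7}.$$

Under either law, the event $\{|\eta_I|\le\omega^{-0.1},\ |\chi|\le\omega^{0.3}\}$ fails with probability at most $C\exp(-\omega^{-0.1}/C)$. On this event the normal density formula gives $|\log(d\nu/d\nu')|\le C\omega^{1/5}$.

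Replace $d\nu/d\nu'$ by 1 on the exceptional events and renormalize. For small $\omega$, the resulting law $\nu''$ is within $\exp(-\omega^{-1/25})$ of $\nu$. Its density with respect to $\nu'$ is $1+O(\omega^{1/5})$ everywhere.

One minus the maximal correlation is the infimum of $\mathrm{Var}(f+g)/(\mathrm{Var}f+\mathrm{Var}g)$, over functions $f$ of the past and $g$ of the future. Passing from $\nu'$ to $\nu''$ multiplies every variance by $1+O(\omega^{1/5})$. This proves (d). $\square$

**Proof of Theorem 5:** *Variances.* Expand $f\in L^2[0,1]$ as $\int f+\sum_zc_z\chi_z$, where $\chi_z$ is $\pm1$ on the two halves of the dyadic interval $z$ and zero elsewhere. Let $V_z$ be the number of $U_1,\dots,U_n$ in $z$. Then

$$\sum_{i=1}^nf(U_i)-n\int f=\sum_zc_zW_z,\qquad W_z=\sum_{k=1}^{V_z}\xi_k^z .$$

The count $V_z$ depends only on the sequences attached to proper prefixes of $z$. The $W_z$ are therefore orthogonal, and Lemma 4(a) gives $EW_z^2\le Cn2^{-|z|}$. Hence

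$$\mathrm{Var}\sum_{i=1}^nf(U_i)\le Cn\int f^2,\qquad\mathrm{Var}\,V_z\le Cn2^{-|z|}.\tag{14}$$

*Mixing.* Let $\mathcal D_j$ be generated by the first $j$ digits of all the $U_i$, and let $\alpha_j$ be the strong mixing coefficient of this digit process. For an event about times $i\le0$, the conditional probability given $\mathcal D_j$ depends only on the first $j$ digits at those times. The same is true for times $i\ge1$, and by stationarity for times $i\ge k$.

Thus the covariance of two such events at lag $k$ is at most $\alpha_j(k)$ plus their expected absolute conditional covariance given $\mathcal D_j$.

Apply this to events about the first $j+1$ digits, with $V_z$ now counting visits at times $1,\dots,k-1$. Given $\mathcal D_j$, the events use parts of $\xi^z$ at lag $V_z+1$. Lemma 4(c), (14) and Chebyshev's inequality give

$$\alpha_{j+1}(k)\le\alpha_j(k)+\sum_{|z|=j}E\min\Big(1,\frac{C\omega_j^{-2}}{V_z+1}\Big)\le\alpha_j(k)+\frac{C8^j}k .$$

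For $j=\lfloor\frac14\log_2k\rfloor$, it follows that $\alpha_j(k)\le Ck^{-1/4}$.

Now apply the same decomposition to arbitrary past and future events. Given $\mathcal D_j$, they depend on the two halves of the sequences $\xi^z$ with $|z|\ge j$. By Lemma 4(d) and the rule for maximal correlations of independent pairs,

$$\alpha(k)\le Ck^{-1/4}+7\delta_j+C\omega_j^{1/5}+3\sum_{i\ge j}2^i\exp(-\omega_i^{-1/25}).$$

For large $k$ we have $a(2^j)\le5a(k)$, so $7\delta_j\le0.35\,a(k)$. The other terms decay at least as fast as a power of $k$. Hence $\alpha(k)\le a(k)$ for large $k$.

*The error.* Fix $x$ and take $f(u)=K((x-\Psi(u))/b)$. Call $z$ *central* if $n^{-\gamma/2}\le2^{|z|}p\le n^{\gamma/2}$. We claim that, for some $\kappa>0$ and uniformly in $x$,

$$\sum_{z\text{ not central}}c_z^22^{-|z|}\le Cn^{-\kappa}p.\tag{15}$$

The levels below $j$ contribute at most $2^j(\int f)^2\le C2^jp^2$. This handles the coarse levels.

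For the fine levels, replace the kernel by a constant on each dyadic cube of side about $bn^{-\gamma/(4d)}$ that meets the ball of radius $2b\log n$ about $x$. Replace it by zero elsewhere. Since $K$ is Lipschitz and $\pi$ is bounded, the squared $L^2$ error is at most $Cpn^{-\gamma/(2d)}\log^dn$.

As a function on $[0,1]$, the approximation is bounded and has $O(n^{\gamma/4}\log^dn)$ jumps. Its fine levels contribute $O(pn^{-\gamma/4}\log^dn)$. This proves (15).

For central $z$, put $m_z=\lfloor n2^{-|z|}\rfloor$ and $G_z=\sum_{k=1}^{m_z}\eta_k^z$. Assumption B gives, for large $n$,

$$n^{\gamma/2}\le2^{|z|}\le n,\qquad m_z\ge\lfloor n^{\gamma/2}\rfloor\ge\omega_{|z|}^{-2}.$$

By Lemma 4 and (14), after decreasing $\kappa$,

$$E(W_z-G_z)^2\le CE|V_z-m_z|+C\omega_{|z|}^{0.03}m_z\le Cn^{-\kappa}m_z.$$

These differences are orthogonal, for the same reason as the $W_z$. Moreover, $\omega_{|z|}\le n^{-\gamma^2/16}$ and $\delta_{|z|}\ge a(n)/100$. So for large $n$,

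$$\mathrm{Var}\,G_z\le vm_z,\qquad v=n^{-\gamma^2a(n)/2000}.$$

With (15), it follows that $\hat\pi_n(x)-E\hat\pi_n(x)$ is within $Cn^{-\kappa/2}(np)^{-1/2}$ in $L^2$ of the centered normal variable

$$(np)^{-1}\sum_{z\text{ central}}c_zG_z.$$

The variance of this variable is at most $v\int f^2/(np^2)$. As a function of $x$, $p^{-1}\int f^2$ converges to $R\pi(x)$ in $L^1$. Since $E|\mu+\sigma Z|$ is increasing and 1-Lipschitz in $\sigma\ge0$, integration over $A$ gives

$$EI_n\le J_n(v)+o\big(\sqrt{v/(np)}\big)+O\big(n^{-\kappa/2}(np)^{-1/2}\big)=(1+o(1))J_n(v),$$

because $v=n^{-o(1)}$. The last assertion of the theorem follows from the equality case of (12). $\square$

## References

[1] Aeckerle-Willems, C., Klebanov, I., and Weissmann, S. (2026), "Error Bounds for Importance Sampling with Estimated Proposal Distributions," arXiv:2605.19989.

[2] Ben Abdellah, A., L'Ecuyer, P., Owen, A. B., and Puchhammer, F. (2021), "Density Estimation by Randomized Quasi-Monte Carlo," *SIAM/ASA Journal on Uncertainty Quantification*, 9, 280-301.

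[3] Bradley, R. C. (1983), "Asymptotic Normality of Some Kernel-Type Estimators of Probability Density," *Statistics and Probability Letters*, 1, 295-300.

[4] Bradley, R. C. (2005), "Basic Properties of Strong Mixing Conditions. A Survey and Some Open Questions," *Probability Surveys*, 2, 107-144.

[5] Bretagnolle, J. and Massart, P. (1989), "Hungarian Constructions from the Nonasymptotic Viewpoint," *The Annals of Probability*, 17, 239-256.

[6] Dedecker, J. and Merlevède, F. (2016), "Density Estimation for β-Dependent Sequences," arXiv:1605.05055.

[7] Dehling, H. and Philipp, W. (1982), "Almost Sure Invariance Principles for Weakly Dependent Vector-Valued Random Variables," *The Annals of Probability*, 10, 689-701.

[8] Devroye, L. and Györfi, L. (1985), *Nonparametric Density Estimation: The L^1 View*, New York: Wiley.

[9] Esseen, C.-G. (1958), "On Mean Central Limit Theorems," *Kungl. Tekniska Högskolans Handlingar*, 121.

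[10] Feller, W. (1971), *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., New York: Wiley.

[11] Hall, P. and Hart, J. D. (1990), "Convergence Rates in Density Estimation for Data from Infinite-Order Moving Average Processes," *Probability Theory and Related Fields*, 87, 253-274.

[12] Helson, H. and Szegő, G. (1960), "A Problem in Prediction Theory," *Annali di Matematica Pura ed Applicata*, 51, 107-138.

[13] Holroyd, A. E. and Propp, J. (2010), "Rotor Walks and Markov Chains," *Contemporary Mathematics*, 520, 105-126.

[14] Ibragimov, I. A. (1975), "A Note on the Central Limit Theorem for Dependent Random Variables," *Theory of Probability and Its Applications*, 20, 135-141.

[15] Kolmogorov, A. N. and Rozanov, Yu. A. (1960), "On Strong Mixing Conditions for Stationary Gaussian Processes," *Theory of Probability and Its Applications*, 5, 204-208.

[16] Longla, M., Peligrad, M., and Sang, H. (2015), "On Kernel Estimators of Density for Reversible Markov Chains," arXiv:1503.05987.

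[17] Montanari, A. (2008), "Estimating Random Variables from Random Sparse Observations," *European Transactions on Telecommunications*, 19, 385-403.

[18] Raghavendra, P. and Tan, N. (2012), "Approximating CSPs with Global Cardinality Constraints Using SDP Hierarchies," In *Proceedings of the 23rd ACM-SIAM Symposium on Discrete Algorithms*, 373-387.

[19] Robinson, P. M. (1983), "Nonparametric Estimators for Time Series," *Journal of Time Series Analysis*, 4, 185-207.

[20] Rosenblatt, M. (1970), "Density Estimates and Markov Sequences," In *Nonparametric Techniques in Statistical Inference*, M. L. Puri (ed.), Cambridge: Cambridge University Press.

[21] Sköld, M. and Roberts, G. O. (2003), "Density Estimation for the Metropolis-Hastings Algorithm," *Scandinavian Journal of Statistics*, 30, 699-718.

[22] Viennet, G. (1997), "Inequalities for Absolutely Regular Sequences: Application to Density Estimation," *Probability Theory and Related Fields*, 107, 467-492.

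[23] Yu, B. (1995), "Estimating L^1 Error of Kernel Estimator: Monitoring Convergence of Markov Samplers," Technical Report, Department of Statistics, University of California, Berkeley.
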